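\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\Num}{\mathrm{Num}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound and $\Gamma$-Convergence for Learning Mechanism--AI Coupled Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism--AI coupled system is a differential equation with an unknown term represented by a neural network. Song, Xiao, Lou, and Yin proved a four-component error bound for fitting such a term, together with a $\Gamma$-convergence theorem. We give a shorter proof of both results, with the same hypotheses and constants. The objectives are treated as functions of a path and a control that need not satisfy any equation. One sampling estimate, made at finitely many fixed pairs, then supplies both the confidence bound and almost sure consistency. Neither the strong law of large numbers nor the fundamental theorem of $\Gamma$-convergence is needed. The same estimate gives an error bound for all solvers at once, with no stability assumption. For the susceptible--infected--recovered (SIR) model, this yields the explicit bound without a discrete Gronwall argument.
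\end{abstract}

\noindent\textbf{Keywords:} Universal differential equations; Optimal control; Error decomposition; $\Gamma$-convergence; Adaptive solvers.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 49J45; 65L20; 68T07.

\section{Introduction}
When only part of the law governing a dynamical system is known, the missing part can be represented by a network and fitted to observations. Such models are called \emph{universal differential equations} \cite{rackauckas}. If the learned term $u$ depends on time alone, they take the form
\begin{equation}\label{eq:ode}
 \dot x=f(x,u(t),t),\qquad x(0)=x_0,\qquad 0\le t\le T.
\end{equation}
A computed fit uses a finite network, an inexact solver, finitely many observations, and finitely many optimization steps. How far is it from optimal? Song, Xiao, Lou, and Yin \cite{song} answered with a bound that has one term for each limitation. They also proved $\Gamma$-convergence of the computed objectives under joint refinement.

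Solver error and sampling error have been studied together before. Xue, Miao, and Wu \cite{xue} analyzed sieve estimators of time-varying coefficients in the presence of both. Aghili and Mula \cite{aghili} compared a continuous learning problem with its sampled version and then discretized the latter adaptively. Our Corollary~\ref{cor:solver} takes the two errors in that order. For the use of $\Gamma$-convergence \cite{braides} with neural discretizations, see M\"uller and Zeinhofer \cite{mueller} and Makridakis \cite{makridakis}.

The statistical tools are classical. Bottou and Bousquet \cite{bottou} split excess risk into approximation, estimation, and optimization terms. Cucker and Smale \cite{cucker} combined finite covers with concentration inequalities, and Beck, Jentzen, and Kuckuck \cite{beck} did so for network parameters. Deducing consistency directly from a uniform error estimate is standard in stochastic programming \cite[Chapter~5]{shapiro}. Two hints come from \cite{song} itself: its almost sure argument uses exact trajectories, and it remarks that minimum values can be compared by elementary means.

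The argument of \cite{song} is the only earlier proof of its two theorems known to us. We shorten it by leaving the path and the control independent until the last step. Changing the control, replacing the solver, and rounding the parameters then become displacements in a single pseudometric. The resulting savings are as follows.
\begin{center}
\small
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.29\textwidth}}
\toprule
Step & In \cite{song} & Here\\
\midrule
Decomposition & A nine-term chain through six controls & A four-term identity and a one-line comparison\\[3pt]
Sampling & A covering bound for one loss class, then the strong law on countably many nets in a second class & Lemma~\ref{lem:sample}, for both theorems\\[3pt]
Minimizers & Lower semicontinuity and the fundamental theorem of $\Gamma$-convergence & The single line \eqref{eq:squeeze}\\[3pt]
Euler constants & Continuous and discrete Gronwall estimates, interpolation error, and discrete stability & One continuous Gronwall estimate\\
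\bottomrule
\end{tabular}
\end{center}

We work in the setting of \cite{song}. Let $A\subset\mathbb R^m$ be a compact box and $K\subset\mathbb R^n$ a compact convex set. Controls and paths are measured by $\|u\|_\infty=\sup_t|u(t)|_\infty$ and $\|x\|_\X=\sup_t|x(t)|_1$. The admissible class
\[
 \U=\{u\in C([0,T];A): |u(t)-u(s)|_\infty\le L_0|t-s|\ \text{for all }s,t\}
\]
is compact by the Arzel\`a--Ascoli theorem. The networks form a nonempty compact subset $\U_N=\{u_\theta:\theta\in\Theta_N\}$. For $u\in\U$, let $S(u)$ be the solution of \eqref{eq:ode} and $S_h(u)$ its numerical approximation with maximal step $h$. Both are assumed to lie in $C([0,T];K)$.

A \emph{pair} is any $z=(x,u)\in C([0,T];K)\times\U$. It has an exact cost $J$ and a finite cost $J^\delta$. In the \emph{quadrature case},
\[
 J(z)=\int_0^Tg(x(t),u(t),t)\,dt,\qquad
 J^\delta(z)=\sum_{i=1}^\delta\omega_i\,g(x(t_i),u(t_i),t_i),
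\]
where the weights $\omega_i\ge0$ sum to $T$. In the \emph{sampling case}, the observations $(t_i,Y_i)$ are independent copies of $(t,Y)$, with $t$ uniform on $[0,T]$, and
\[
 J(z)=T\,\mathbb E\,\ell(x(t),u(t),Y),\qquad
 J^\delta(z)=\frac T\delta\sum_{i=1}^\delta\ell(x(t_i),u(t_i),Y_i).
\]
This $J$ is the integral cost with $g(x,a,t)=\mathbb E[\ell(x,a,Y)\mid t]$. Writing $z_0(u)=(S(u),u)$ and $z_h(u)=(S_h(u),u)$, we obtain the reduced objectives
\[
 \hat J=J\circ z_0,\qquad \hat J^h=J\circ z_h,\qquad \hat J^{h,\delta}=J^\delta\circ z_h.
\]
The aim is to minimize $\hat J$ over $\U$, whereas training works with $\hat J^{h,\delta}$ over $\U_N$.

\section{Main Theoretical Results}
The error bound has three hypotheses.
\begin{enumerate}
\item[(A1)] The maps $S$ and $S_h$ are Lipschitz on $\U$, with constants $L_S$ and $L_{S,h}$.
\item[(A2)] In the quadrature case, $g$ is continuous and, on $K\times A\times[0,T]$,
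\[
 |g(x,a,t)-g(x',a',t)|\le L_{gx}|x-x'|_1+L_{gu}|a-a'|_\infty.
\]
In the sampling case, $\ell$ is measurable, takes values in $[0,B]$, and satisfies the same inequality for each fixed value of its last argument.
\item[(A3)] In the sampling case, $\Theta_N$ is a compact subset of a box in $\mathbb R^{P_N}$ with sides at most $D_N$, and $\|u_\theta-u_\vartheta\|_\infty\le A_N|\theta-\vartheta|_\infty$.
\end{enumerate}
Let $u^*$ minimize $\hat J$ on $\U$, and let $u_*$ be a point of $\U_N$ nearest to $u^*$. Let $u_N^*$ and $u_{N,h}^*$ minimize $\hat J$ and $\hat J^h$ on $\U_N$. Any choices are allowed. For an output $u\in\U_N$, the components defined in \cite{song} are
\begin{align*}
 \E_{\rm approx}&=|\hat J(u_*)-\hat J(u^*)|,\\
 \E_{\rm num}&=|\hat J-\hat J^h|(u)+|\hat J-\hat J^h|(u_N^*),\\
 \E_{\rm gen}&=|\hat J^h-\hat J^{h,\delta}|(u)+|\hat J^h-\hat J^{h,\delta}|(u_{N,h}^*),\\
 \E_{\rm opt}&=\hat J^{h,\delta}(u)-\min_{\U_N}\hat J^{h,\delta}.
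\end{align*}
They measure the effects of the network class, the solver, the finite cost, and incomplete optimization, respectively. Put
\[
 \mathrm{Aprox}_{u^*}(N)=\|u_*-u^*\|_\infty,\qquad
 \Num(h)=\sup_{v\in\U}\|S_h(v)-S(v)\|_\X,
\]
and, for $r>0$ and $0<\alpha<1$,
\begin{equation}\label{eq:zeta}
 \zeta(L)=2(L_{gx}L+L_{gu})A_Nr
 +B\sqrt{\frac{P_N\log(1+D_N/r)+\log(2/\alpha)}{2\delta}}.
\end{equation}
The quantity $\zeta_{\delta,N,h}(r,\alpha)$ of \cite{song} is $\zeta(L_{S,h})$.

\begin{theorem}[Total Error Bound; {\cite[Theorem~1]{song}}]\label{thm:error}
Assume \textup{(A1)--(A3)}. Every $u\in\U_N$ satisfies
\begin{equation}\label{eq:total}
 0\le\hat J(u)-\hat J(u^*)\le\E_{\rm approx}+\E_{\rm num}+\E_{\rm gen}+\E_{\rm opt},
\end{equation}
with
\[
 \E_{\rm approx}\le T(L_{gx}L_S+L_{gu})\,\mathrm{Aprox}_{u^*}(N),\qquad
 \E_{\rm num}\le2TL_{gx}\Num(h).
\]
In the sampling case, fix $N,h,\delta,r,\alpha$ before drawing the data. With probability at least $1-\alpha$,
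\[
 \E_{\rm gen}\le2T\zeta(L_{S,h})
\]
for all $u\in\U_N$ simultaneously, and hence for every feasible training iterate. In the quadrature case the third component is written $\E_{\rm quad}$. It is at most $2\,\mathrm{Quad}(\delta)$, where $\mathrm{Quad}(\delta)$ is any bound for $\sup_{\U_N}|\hat J^{h,\delta}-\hat J^h|$ common to the meshes considered.
\end{theorem}

The proof also gives a version in which the solver may be chosen after seeing the data.

\begin{corollary}[One event for all solvers]\label{cor:solver}
In the sampling case, assume \textup{(A2)}, \textup{(A3)}, and that $S$ is $L_S$-Lipschitz. Fix $N,\delta,r,\alpha$. With probability at least $1-\alpha$, every map $\tilde S:\U_N\to C([0,T];K)$ and every $u\in\U_N$ satisfy
\[
 \hat J(u)-\min_{\U_N}\hat J
 \le2TL_{gx}\sup_{v\in\U_N}\|\tilde S(v)-S(v)\|_\X+2T\zeta(L_S)+\tilde\rho(u),
\]
where $\tilde\rho(u)=J^\delta(\tilde S(u),u)-\inf_{v\in\U_N}J^\delta(\tilde S(v),v)$.
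\end{corollary}

The map $\tilde S$ need not be continuous, so its mesh may depend on the control. By comparison, the bound in \cite{song} requires a Lipschitz solver, and selecting a mesh from the data costs a further union bound.

We turn to joint refinement. Let $N_j\to\infty$, $h_j\to0$, and $\delta_j\to\infty$. Define $F_j$ to be $\hat J^{h_j,\delta_j}$ on $\U_{N_j}$ and $+\infty$ on the rest of $\U$, and put
\[
 \eta_j=\sup_{\U_{N_j}}|F_j-\hat J|.
\]
We impose the continuity, consistency, and density conditions (B1)--(B3) of Section~\ref{sec:setup}.

\begin{theorem}[$\Gamma$-Convergence and Convergence of Minimizers; {\cite[Theorem~2]{song}}]\label{thm:gamma}
Assume \textup{(B1)--(B3)}. If $\eta_j\to0$, then $(F_j)$ is equi-coercive and has $\Gamma$-limit $\hat J$ for the uniform metric. Moreover:
\begin{enumerate}
\item $\min_\U F_j\to\min_\U\hat J$.
\item If $F_j(u_j)-\min_\U F_j\to0$, as holds for exact minimizers, then $(u_j)$ is precompact and all its limit points minimize $\hat J$.
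\end{enumerate}
In the sampling case, this applies to each realization with $\eta_j\to0$. If \textup{(A2)} holds and the samples are initial segments of one iid sequence, then $\eta_j\to0$ almost surely.
\end{theorem}

\begin{remark}[Scope]
The proof in \cite{song} is already elementary, and our gain lies in having fewer steps and fewer imported theorems. We keep its parameter grid and its use of Hoeffding's inequality, which produce the expression \eqref{eq:zeta} in the statement. Sections~\ref{sec:error} and~\ref{sec:gamma} contain the complete proofs and use no result of \cite{song}. Section~\ref{sec:sir} is an application.
\end{remark}

\section{Proof of Total Error Bound}\label{sec:error}
For pairs $z=(x,u)$ and $z'=(x',u')$, define the pseudometric
\[
 \kappa(z,z')=L_{gx}\|x-x'\|_\X+L_{gu}\|u-u'\|_\infty.
\]
Each cost is an integral against a positive measure of mass $T$. By (A2), replacing $z$ with $z'$ changes the integrand by at most $\kappa(z,z')$. Therefore
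\begin{equation}\label{eq:lip}
 |J(z)-J(z')|\le T\kappa(z,z'),\qquad
 |J^\delta(z)-J^\delta(z')|\le T\kappa(z,z').
\end{equation}
With (A1), this makes the reduced objectives continuous, so the required minimizers exist.

\subsection{Error Decomposition}
For a bounded function $F$ on $\U_N$, let $e_F=F-\inf_{\U_N}F$. If $v$ minimizes $F$ on $\U_N$ and $G$ is also bounded there, then $\inf_{\U_N}G\le G(v)$ gives
\begin{equation}\label{eq:excess}
 (e_F-e_G)(u)=(F-G)(u)+\inf_{\U_N}G-F(v)\le|F-G|(u)+|F-G|(v).
\end{equation}
Now write the total error, which is nonnegative by the choice of $u^*$, as
\[
 \hat J(u)-\hat J(u^*)
 =\Big(\min_{\U_N}\hat J-\hat J(u^*)\Big)
 +(e_{\hat J}-e_{\hat J^h})(u)
 +(e_{\hat J^h}-e_{\hat J^{h,\delta}})(u)
 +e_{\hat J^{h,\delta}}(u).
\]
The first term is at most $\E_{\rm approx}$ because $u_*\in\U_N$. By \eqref{eq:excess}, the next two are at most $\E_{\rm num}$ and $\E_{\rm gen}$. The last equals $\E_{\rm opt}$. This proves \eqref{eq:total}.

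\subsection{Approximation, Numerical, and Quadrature Errors}
The bounds on $\E_{\rm approx}$ and $\E_{\rm num}$ follow from \eqref{eq:lip}, since
\begin{align*}
 \kappa(z_0(u_*),z_0(u^*))&\le(L_{gx}L_S+L_{gu})\,\mathrm{Aprox}_{u^*}(N),\\
 \kappa(z_h(v),z_0(v))&\le L_{gx}\Num(h)\qquad(v\in\U).
\end{align*}
Each of the two summands of $\E_{\rm quad}$ is at most $\mathrm{Quad}(\delta)$ by definition.

\subsection{Generalization Error}
Hoeffding's inequality \cite{hoeffding} states that the mean $\bar X$ of $\delta$ independent variables with values in $[0,B]$, $B>0$, satisfies
\[
 \mathbb P(|\bar X-\mathbb E\bar X|>\tau)\le2e^{-2\delta\tau^2/B^2}\qquad(\tau>0).
\]
For a finite set $W$ of pairs, write $\kappa(z,W)=\min_{w\in W}\kappa(z,w)$.

\begin{lemma}\label{lem:sample}
In the sampling case, assume \textup{(A2)}. Let $W$ be a nonempty deterministic set of at most $M$ pairs, and let $0<\alpha<1$. With probability at least $1-\alpha$, all pairs $z,z'$ satisfy
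\begin{equation}\label{eq:sample}
 \frac1T|J^\delta(z')-J(z)|
 \le\kappa(z',z)+2\kappa(z,W)+B\sqrt{\frac{\log(2M/\alpha)}{2\delta}}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $B>0$. Let $\tau$ be the last term of \eqref{eq:sample}. For each $w\in W$, Hoeffding's inequality gives $|J^\delta(w)-J(w)|\le T\tau$ outside an event of probability at most $\alpha/M$. Discard these events and take $w\in W$ nearest to $z$. By \eqref{eq:lip},
\[
 |J^\delta(z')-J(z)|\le T\kappa(z',w)+|J^\delta(w)-J(w)|+T\kappa(w,z).
\]
It remains to use $\kappa(z',w)\le\kappa(z',z)+\kappa(z,w)$.
\end{proof}

Let $c$ be the lower corner of the parameter box. Label each $\theta\in\Theta_N$ by the integer vector $(\lfloor(\theta_i-c_i)/r\rfloor)_i$, and keep one parameter for each label that occurs. The corresponding networks form a set $V\subset\U_N$ with at most $M=(1+D_N/r)^{P_N}$ elements. Every $v\in\U_N$ is within $A_Nr$ of $V$, so
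\[
 \kappa(z_h(v),z_h(V))\le(L_{gx}L_{S,h}+L_{gu})A_Nr.
\]
Apply Lemma~\ref{lem:sample} with $W=z_h(V)$ and $z=z'=z_h(v)$. With probability at least $1-\alpha$, it gives $|\hat J^{h,\delta}-\hat J^h|\le T\zeta(L_{S,h})$ throughout $\U_N$. This bounds both summands of $\E_{\rm gen}$ and proves Theorem~\ref{thm:error}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:solver}]
Take $W=z_0(V)$ instead. The event in Lemma~\ref{lem:sample} now involves no solver. On it, put $G(v)=J^\delta(\tilde S(v),v)$ and use \eqref{eq:sample} with $z=z_0(v)$ and $z'=(\tilde S(v),v)$:
\[
 |G-\hat J|(v)\le TL_{gx}\|\tilde S(v)-S(v)\|_\X+T\zeta(L_S)\qquad(v\in\U_N).
\]
The claim is \eqref{eq:excess} with $F=\hat J$.
\end{proof}

\section{Proof of \texorpdfstring{$\Gamma$}{Gamma}-Convergence Results}\label{sec:gamma}
Recall from \cite{braides} that $\hat J$ is the $\Gamma$-limit of $(F_j)$ if two conditions hold at each $u\in\U$. Every sequence $u_j\to u$ must satisfy $\liminf_jF_j(u_j)\ge\hat J(u)$, and some sequence $u_j\to u$, called a recovery sequence, must satisfy $F_j(u_j)\to\hat J(u)$. Equi-coercivity means that, for each real $c$, the sets $\{F_j\le c\}$ lie in a common compact set.

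\subsection{Assumptions and Setup}\label{sec:setup}
Apart from compactness of $\U$ and the condition $\eta_j\to0$, the hypotheses of \cite[Theorem~2]{song} are the following.
\begin{enumerate}
\item[(B1)] $\hat J$ is continuous on $\U$.
\item[(B2)] Each $S_h$ is continuous, and $\Num(h)\to0$ as $h\to0$.
\item[(B3)] $\hat J^{h,\delta}$ is continuous on $\U_N$, and $\operatorname{dist}(u,\U_N)\to0$ as $N\to\infty$ for each $u\in\U$.
\end{enumerate}
By compactness, $\hat J$ has a minimizer $u^*$ and $F_j$ attains its minimum $\mu_j$. Let $\pi_ju$ be a point of $\U_{N_j}$ nearest to $u$, so that $\pi_ju\to u$.

\subsection{Proof of Theorem~\ref{thm:gamma}}
\begin{proof}
\emph{Step 1: The variational limit.}
Equi-coercivity holds because $\U$ is compact. The inequality $F_j\ge\hat J-\eta_j$ is valid on all of $\U$, and with (B1) it gives the liminf condition. Since $|F_j(\pi_ju)-\hat J(\pi_ju)|\le\eta_j$, the points $\pi_ju$ form a recovery sequence.

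\emph{Step 2: Minima and minimizers.}
Let $\rho_j=F_j(u_j)-\mu_j\to0$; exact minimizers are one such sequence. Step 1 gives
\begin{equation}\label{eq:squeeze}
 \hat J(u^*)\le\hat J(u_j)\le\mu_j+\rho_j+\eta_j
 \le F_j(\pi_ju^*)+\rho_j+\eta_j\longrightarrow\hat J(u^*).
\end{equation}
Thus both $\mu_j$ and $\hat J(u_j)$ tend to $\hat J(u^*)$. Assertions 1 and 2 follow, since $\U$ is compact and $\hat J$ is continuous.

\emph{Step 3: Random observations.}
By (B2), $S$ is a uniform limit of continuous maps, so $z_0(\U)$ is compact. Choose a dense sequence in it, and let $W_\delta$ consist of the first $\delta$ terms. Then $r_\delta=\sup_{u\in\U}\kappa(z_0(u),W_\delta)$ tends to zero, because open balls of any fixed radius about the terms have a finite subcover. For $\delta\ge2$, apply Lemma~\ref{lem:sample} to $W_\delta$ with $M=\delta$ and $\alpha=\delta^{-2}$. The failure probabilities are summable. By the Borel--Cantelli lemma, almost surely \eqref{eq:sample} holds for all large $\delta$. Taking $z=z_0(u)$ and $z'=z_{h_j}(u)$, we obtain for large $j$
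\[
 \frac{\eta_j}T\le L_{gx}\Num(h_j)+2r_{\delta_j}
 +B\sqrt{\frac{\log(2\delta_j^3)}{2\delta_j}}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Example: A Time-Varying Transmission Rate in the SIR Model}\label{sec:sir}
Corollary~\ref{cor:solver} also shortens the derivation of explicit constants, because stability of the scheme no longer has to be proved. We show this for the example of \cite{song}.

\subsection{Model Setup}
Let $\gamma>0$ and $A=[\beta_{\min},\beta_{\max}]\subset[0,\infty)$. Let $K$ be the probability simplex in $\mathbb R^3$, with $x_0\in K$, and set
\[
 f(x,\beta,t)=(-\beta x_1x_2,\ \beta x_1x_2-\gamma x_2,\ \gamma x_2).
\]
The flow preserves nonnegativity and the sum of the coordinates. So does an Euler step of length at most $h_0=1/\max\{\beta_{\max},\gamma\}$.

Write $I_\beta$ for the second component of $S(\beta)$. The data are $Y=I_{\beta^*}(t)+\xi$, where $\beta^*\in\U$, $\mathbb E[\xi\mid t]=0$, and $|\xi|\le\sigma$. The loss $\ell=(x_2-Y)^2$ satisfies (A2) with $B=(1+\sigma)^2$, $L_{gx}=2(1+\sigma)$, and $L_{gu}=0$.

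Let $\U_N$ consist of the admissible controls that are affine on each of $N$ equal cells. These are ReLU networks with one hidden layer. With nodal values as parameters, (A3) holds with $P_N=N+1$, $A_N=1$, and $D_N=\beta_{\max}-\beta_{\min}$. The nodal interpolant of $\beta^*$ belongs to $\U_N$, and its error at relative position $\lambda$ in a cell is at most $2\lambda(1-\lambda)L_0T/N$. Hence $d_N:=\operatorname{dist}(\beta^*,\U_N)\le L_0T/(2N)$.

\subsection{Explicit Constants}
We use the classical method of estimating an approximate solution by its defect; see \cite[Section~I.10]{hairer} and \cite{karcher}.

\begin{lemma}\label{lem:euler}
Let $f$ be any vector field on $K\times A\times[0,T]$ with $|f|_1\le M_f$ and Lipschitz constants $L_{fx},L_{fu},L_{ft}$ in its three arguments. Put
\[
 \Phi=\int_0^Te^{L_{fx}s}\,ds,\qquad D_f=L_{fx}M_f+L_{fu}L_0+L_{ft}.
\]
Then one may take $L_S=L_{fu}\Phi$. Every Euler polygon $y$ for $u\in\U$, with nodes in $K$ and steps at most $h$, satisfies $\|y-S(u)\|_\X\le D_f\Phi h/2$.
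\end{lemma}
\begin{proof}
Let $y$ be a piecewise $C^1$ path in $K$ with $y(0)=x_0$ and $|\dot y(s)-f(y(s),u(s),s)|_1\le\psi(s)$. Gronwall's inequality gives
\[
 |y(t)-S(u)(t)|_1\le\int_0^tp(s)\psi(s)\,ds,\qquad p(s)=e^{L_{fx}(t-s)}.
\]
For $y=S(v)$, take $\psi=L_{fu}\|u-v\|_\infty$ to obtain the first claim. The Euler polygon has slope $f(y(s_i),u(s_i),s_i)$ on the cell starting at $s_i$, so there we may take $\psi(s)=D_f(s-s_i)$. Let $C$ be the part of this cell before time $t$, and let $c$ be the midpoint of $C$. Since $p$ is nonincreasing,
\[
 \int_Cp(s)(s-c)\,ds=\int_C(p(s)-p(c))(s-c)\,ds\le0.
\]
As $c-s_i\le h/2$, it follows that $\int_Cp\psi\le(D_fh/2)\int_Cp$. Sum over the cells.
\end{proof}

For the SIR field, the absolute column sums of $D_xf$ are $2\beta x_2$, $2\max\{\beta x_1,\gamma\}$, and $0$. Also $|\partial_\beta f|_1=2x_1x_2\le1/2$ and $|f|_1=2\max\{\beta x_1x_2,\gamma x_2\}$. The lemma therefore applies with
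\[
 L_{fx}=2\max\{\beta_{\max},\gamma\},\quad L_{fu}=\tfrac12,\quad L_{ft}=0,\quad
 M_f=\max\{\beta_{\max}/2,2\gamma\}.
\]

\subsection{Total Error Bound}
Since the noise is conditionally centered,
\[
 \frac{\hat J(\beta)-\hat J(\beta^*)}T=\frac1T\int_0^T(I_\beta-I_{\beta^*})^2\,dt
 \le\frac{\Phi^2}4\|\beta-\beta^*\|_\infty^2.
\]
The minimum of the left side over $\U_N$ is thus at most $\Phi^2d_N^2/4$. By Corollary~\ref{cor:solver} and Lemma~\ref{lem:euler}, with probability at least $1-\alpha$ every $\beta\in\U_N$ satisfies
\[
 \frac1T\int_0^T(I_\beta-I_{\beta^*})^2\,dt
 \le\frac{\Phi^2d_N^2}4+2(1+\sigma)D_f\Phi h+2\zeta(\Phi/2)+\frac{\tilde\rho(\beta)}T.
\]
Here $\tilde S$ is Euler's method with steps at most $h\le h_0$, and $\tilde\rho(\beta)/T$ is the global gap of the mean squared training loss. This is the SIR bound of \cite{song} with its term $(1+\sigma)D_fh^2/2$ removed. It holds on one event for all such meshes, including those chosen from the data.

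\section{Conclusion and Discussion}
Both theorems of \cite{song} follow from the Lipschitz estimate \eqref{eq:lip}, the sampling estimate \eqref{eq:sample}, and the comparisons \eqref{eq:excess} and \eqref{eq:squeeze}. The three statistical conclusions differ only in the fixed pairs. Numerical pairs over a parameter grid give the stated confidence bound, exact pairs over that grid give the bound for all solvers, and a dense sequence of exact pairs gives almost sure consistency. As in \cite{song}, the global optimization gap appears in the bounds, and its decay must be established separately for a given training method.

\begin{thebibliography}{99}
\small
\bibitem{rackauckas} C. Rackauckas et al., Universal differential equations for scientific machine learning, arXiv:2001.04385 (2020).
\bibitem{song} P. Song, Y. Xiao, Y. Lou, S. Yin, Error estimates and convergence analysis for learning mechanism--AI coupled dynamical systems, arXiv:2611.10520 (2026).
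\bibitem{xue} H. Xue, H. Miao, H. Wu, Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error, Ann. Statist. 38 (2010); arXiv:1010.4162.
\bibitem{aghili} J. Aghili, O. Mula, Depth-adaptive neural networks from the optimal control viewpoint, arXiv:2007.02428 (2020).
\bibitem{braides} A. Braides, $\Gamma$-Convergence for Beginners, Oxford University Press, 2002.
\bibitem{mueller} J. M\"uller, M. Zeinhofer, Deep Ritz revisited, arXiv:1912.03937 (2019).
\bibitem{makridakis} C. G. Makridakis, Variational principles and machine learning: a numerical analysis and PDE perspective, arXiv:2611.34314 (2026).
\bibitem{bottou} L. Bottou, O. Bousquet, The tradeoffs of large scale learning, Advances in Neural Information Processing Systems 20 (2008).
\bibitem{cucker} F. Cucker, S. Smale, On the mathematical foundations of learning, Bull. Amer. Math. Soc. 39 (2002) 1--49.
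\bibitem{beck} C. Beck, A. Jentzen, B. Kuckuck, Full error analysis for the training of deep neural networks, arXiv:1910.00121 (2019).
\bibitem{shapiro} A. Shapiro, D. Dentcheva, A. Ruszczy\'nski, Lectures on Stochastic Programming: Modeling and Theory, SIAM, 2009.
\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.
\bibitem{hairer} E. Hairer, S. P. N{\o}rsett, G. Wanner, Solving Ordinary Differential Equations I: Nonstiff Problems, 2nd ed., Springer, 1993.
\bibitem{karcher} H. Karcher, An error estimate for Euler's method using a Gronwall type argument, online note, University of Bonn.
\end{thebibliography}
\end{document}
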